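\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\setlist[enumerate,1]{nosep,label=(\alph*),font=\normalfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclarePairedDelimiter{\ket}{\vert}{\rangle}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}
\DeclarePairedDelimiter{\abs}{|}{|}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\newcommand{\transp}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
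\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Limits of the determinantal witness method: \\ Fourier rank one and linear quantum query complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent quantum lower bounds for convex optimization and matrix-vector query problems show that a function is hard by showing that it cannot be approximated using Fourier components of low rank. We prove that this method can miss essentially all of the query complexity. For all large $n$, there is a promise problem on real $n\times n$ matrices that is approximated by a bounded function of Fourier rank one, yet requires more than $0.29n$ quantum matrix-vector queries of any precision. For each fixed $\epsilon\in(0,1)$, Fourier rank at most $3/\epsilon$ is compatible with query complexity above $(1-\epsilon)n$, while $n$ queries suffice. These problems are constructed probabilistically, and have inputs of norm at most $1$ and a constant promise gap. Over prime fields of size at least $n^2$, we give an explicit \emph{total} function of exact Fourier rank at most two and quantum query complexity $\Theta(n)$. Thus the polynomial relationship between degree and query complexity of total functions does not extend to Fourier rank.
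\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms for linear algebra and optimization touch their input matrix only by multiplying it with vectors. Childs, Hung, and Li \cite{CHL21} studied quantum algorithms with this kind of access and proved linear lower bounds over finite fields. The real case was addressed by Childs \cite{Chi26} and, independently, by Augustino et al.\ \cite{ACF26}. They obtained linear or nearly linear lower bounds for the determinant and related problems, and thereby determined the quantum query complexity of high-accuracy convex optimization up to logarithmic factors.

Both papers rest on one fact. As a function of the input matrix, the acceptance probability of a $t$-query algorithm has only Fourier components of rank at most $2t$. The \emph{determinantal witness method} of \cite{Chi26} turns this into a lower bound by exhibiting a measure that annihilates all such components and correlates with the answer. Augustino et al.\ propose studying the associated complexity measure, the \emph{approximate Fourier rank}, as a counterpart of approximate degree. To know how far these results can be extended, we need to know how closely Fourier rank tracks quantum query complexity.

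The polynomial method \cite{BBCMW01} gives reason for optimism. For total Boolean functions, degree and query complexity can differ \cite{Amb06}, but only polynomially \cite{BBCMW01}. Even a partial Boolean function has constant quantum query complexity if it is approximated by a bounded polynomial of degree at most two \cite{AAIKS16}. Large gaps do occur for partial functions of higher degree. In the work closest to ours, Ambainis and Belovs \cite{AB23} construct a partial function of $n$ symbols from a large alphabet with degree at most $9$ and quantum query complexity $\Omega(n^{1/3})$, in the standard query model. We are not aware of an earlier separation for Fourier rank.

\paragraph{Results.}

We show that neither of the two positive statements above holds for Fourier rank, and that the gap can be as large as the model allows.
\begin{itemize}
\item In Section~\ref{sec:real}, we fix constants $\tau\in(0,1)$ and $0<\beta<(1-\tau)^2$. For all large $n$, we show by a probabilistic construction that there is a function $F\colon\R^{n\times n}\to[0,1]$ of Fourier rank one for which $\tau n$ quantum queries cannot distinguish $F(A)=0$ from $F(A)\ge\beta$ (Theorem~\ref{thm:real}). The function is $O(1)$-Lipschitz in operator norm, the hard inputs satisfy $\norm A\le1$, and the bound holds at every query precision.
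\item It follows that there is a promise problem with approximate Fourier rank $1$ and query complexity above $0.29n$. For each fixed $\epsilon\in(0,1)$, there is also one with approximate Fourier rank at most $3/\epsilon$ and query complexity above $(1-\epsilon)n$ (Corollary~\ref{cor:real}). Functions of Fourier rank zero are constant, and $n$ queries read the whole matrix. So the first rank is optimal, and the second query bound is optimal up to the factor $1-\epsilon$.
\item In Section~\ref{sec:total}, we work over $\F_p$ for a prime $p\ge n^2$, and ask whether a certain linear system has a solution with small entries. This is an explicit total function with exact Fourier rank at most $2$. We prove that it requires at least $n/32-1$ quantum queries (Theorem~\ref{thm:total}).
\end{itemize}
For these problems, dual witnesses give only constant lower bounds. This is true of every witness, whether or not it comes from a determinant, and it remains true if the algorithm's success probability is boosted first (Lemma~\ref{lem:limit}).

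\paragraph{Technical approach.}

The function $F$ counts how many tests from a fixed list the matrix passes. Test $j$ looks at the single product $Ax_j$, projects it onto a subspace, and checks whether the result is near a shifted lattice. Each test has Fourier rank one. The list has $n^8$ tests, but if the shifts are random then no matrix passes more than $O(n)$ of them. Dividing the count by this maximum gives a bounded function. The idea of normalizing a count of random constraints in this way is due to Ambainis and Belovs \cite{AB23}.

The main work is the lower bound, which cannot follow from the rank of the frequencies alone. It also cannot use a finite set of hard inputs, since one sufficiently precise query identifies a member of any finite set of real matrices. We purify a Gaussian input and follow the \emph{row and column spaces} of the frequencies from one query to the next. A low-rank frequency is aligned with few tests. On the frequencies that are not aligned with test $j$, conditioning on that test has no effect at all, because the dual lattice has no short vectors. A query moves little weight into the aligned frequencies. We can therefore plant linearly many passed tests, one at a time, without the algorithm noticing.

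This argument is a continuous version of Zhandry's recording technique \cite{Zha19}, with the complication that the Gaussian blurs every frequency into a matrix of full rank. Our use of many subspaces in general position resembles the subspace designs that Chattopadhyay, Garg, and Sherif \cite{CGS21} use against parity decision trees.

For the total function, skew-symmetry makes the tests mutually exclusive, so the count is already Boolean. The same recording lemma shows that finding the passed test is hard. We then reduce search to decision, following Impagliazzo and Naor \cite{IN96} and the quantum Goldreich--Levin theorem \cite{AC02}.

\paragraph{Open problems.}

Our total function needs a field that grows with $n$. We do not know whether exact Fourier rank and query complexity can be this far apart for total functions over $\F_2$, or for total functions of rank one over any finite field. It would also be interesting to find a separation for a convex optimization problem over the reals. One candidate is to minimize a strongly convex quadratic whose minimizer is promised to be an integer point.

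\section{Query model}\label{sec:model}

We write $\inner AM=\tr(A\transp M)$. The symbol $\norm\cdot$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the $L^2$ norm of a function. A query to $A\in\R^{n\times n}$ acts as
\[
  \ket{x,y}\mapsto e^{2\pi i\,y\transp Ax}\ket{x,y}.
\]
The pair $(x,y)$ ranges over an arbitrary finite subset of $\R^n\times\R^n$ chosen by the algorithm. This covers the discretized model of \cite{Chi26} at every precision, including inverse and controlled queries. Between queries the algorithm applies arbitrary input-independent unitaries, and it ends with a projective measurement. Over $\F_p$, the phase is $\omega^{y\transp Ax}$ with $\omega=e^{2\pi i/p}$ and $x,y\in\F_p^n$ \cite{CHL21}. Query complexity always refers to worst-case error $1/3$.

Let $e_M(A)$ denote $e^{2\pi i\inner AM}$ over $\R$ and $\omega^{\inner AM}$ over $\F_p$. We call $M$ the \emph{frequency} of this character.

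\begin{definition}
A function $F$ on $n\times n$ matrices has \emph{Fourier rank} at most $r$ if $F=\int e_M\,\mathrm d\nu(M)$ for a finite complex measure $\nu$ on the matrices of rank at most $r$. The \emph{approximate Fourier rank} of a promise problem $D\colon\cP\to\{0,1\}$ is the least Fourier rank of a function $F$ such that $0\le F\le1$ on all matrices and $\abs{F-D}\le1/3$ on $\cP$.
\end{definition}

Rank is subadditive, so applying a polynomial of degree $k$ multiplies Fourier rank by at most $k$.

A \emph{dual witness for rank $r$} \cite[Definition 3.2]{Chi26} is a finite complex measure $\xi=\xi_0+\xi_1$, with $\xi_0\neq0$ supported on $\cP$, such that $\int e_M\,\mathrm d\xi=0$ whenever $M$ has rank at most $r$. Extend $D$ to a measurable Boolean function on all matrices. By \cite[Lemma 3.3]{Chi26}, an algorithm making at most $r/2$ queries has error at least
\begin{equation}\label{eq:witness}
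  \frac{\abs{\int D\,\mathrm d\xi}-\norm{\xi_1}_1}{\norm{\xi_0}_1},
\end{equation}
where $\norm\cdot_1$ is total variation. A low-rank approximation limits this quantity just as an algorithm does.

\begin{lemma}\label{lem:limit}
If $D$ has approximate Fourier rank at most $r$ and $k$ is odd, then \eqref{eq:witness} is at most $e^{-k/18}$ for every dual witness for rank $kr$.
\end{lemma}

\begin{proof}
Let $F$ approximate $D$, and let $G(A)$ be the probability that a majority of $k$ independent coins of bias $F(A)$ come up heads. Then $0\le G\le1$, $G$ has Fourier rank at most $kr$, and $\abs{G-D}\le e^{-k/18}$ on $\cP$ by Hoeffding's inequality. Fubini's theorem gives $\int G\,\mathrm d\xi=0$. Hence
$\abs{\int D\,\mathrm d\xi}=\abs{\int(D-G)\,\mathrm d\xi}\le e^{-k/18}\norm{\xi_0}_1+\norm{\xi_1}_1$.
\end{proof}

Repeating a $t$-query algorithm $k$ times gives error $2^{-\Theta(k)}$, whereas for $t\ge r$ a witness for rank $2tk$ certifies error at most $2^{-\Omega(tk/r)}$. So witnesses combined with boosting cannot prove a lower bound beyond $O(r)$.

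We use two standard facts about Gaussians. First, if $\Gamma$ is a $k\times d$ matrix of independent standard normal entries with $k\ge d$, then for $s\geq0$,
\begin{equation}\label{eq:ds}
  \Pr[\norm\Gamma>\sqrt k+\sqrt d+s]\le e^{-s^2/2},\qquad
  \Pr[\sigma_{\min}(\Gamma)<\sqrt k-\sqrt d-s]\le e^{-s^2/2}
\end{equation}
\cite[Theorem II.13]{DS01}. Second, the unit ball of $\R^d$ has volume at most $(2\pi e/d)^{d/2}$, so a standard Gaussian vector $g\in\R^d$ satisfies
\begin{equation}\label{eq:smallball}
  \Pr[\norm{g-z}\le s]\le\bigl(s\sqrt{e/d}\bigr)^d\qquad\text{for every }z\in\R^d.
\end{equation}

\section{The frequency recording method}\label{sec:method}

Both of our lower bounds use the lemma in this section. Let $\cG$ be either a real vector space of matrices with Lebesgue measure, or a vector space of matrices over $\F_p$ on which $\inner\cdot\cdot$ is nondegenerate, with the uniform probability measure. A square-integrable function on $\cG$, possibly vector-valued, has a Fourier expansion in the characters $e_Y$ with $Y\in\cG$. We say that it has \emph{spectrum in} a set if its coefficients vanish almost everywhere outside that set.

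Consider an algorithm with input $A\in\cG$ whose query multiplies the $i$th basis state of the query register by $e_{M_i}(A)$. Suppose that every $M_i$ lies in a set $\cQ\subseteq\cG$ containing $0$. Let $\psi(A)$ be the final state after $t$ queries. Given a scalar function $\phi$ on $\cG$, we study the joint state $\Psi=\phi\psi$ of the algorithm and a purified input. If $\phi$ has spectrum in $\cK$, then the joint state at every stage has spectrum in
\[
  \cK_t\coloneqq\cK+\underbrace{\cQ+\dots+\cQ}_{t}.
\]

In the following lemma, $w_j^2$ plays the role of the likelihood ratio for planting test $j$, and $\cU_j$ is the set of frequencies that have not recorded that test.

\begin{lemma}\label{lem:record}
Suppose $\norm\phi\le1$ and $\phi$ has spectrum in $\cK$. For each $j$ in a finite set, let $w_j$ be a bounded measurable function on $\cG$ and let $\cU_j\supseteq\cK$ be a Borel set. Assume that
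\begin{enumerate}
\item each $Y\in\cK_t$ lies outside at most $\ell$ of the sets $\cU_j$, and
\item $\norm{w_j\Phi}^2\le\mu\norm\Phi^2$ whenever $\Phi$ has spectrum in $\cU_j$.
\end{enumerate}
Let $T_j$ be the orthogonal projection onto the frequencies outside $\cU_j$. Then
\[
  \sum_j\norm{T_j\Psi}^2\le\ell
  \qquad\text{and}\qquad
  \sum_j\norm{w_jT_j\Psi}^2\le4t^2\ell\mu.
\]
\end{lemma}

\begin{proof}
The first inequality follows from (a) and Plancherel's theorem, and it holds at every stage of the algorithm.

For the second, we track $\Delta(\Phi)\coloneqq(\sum_j\norm{w_jT_j\Phi}^2)^{1/2}$, where $\Phi$ is the current joint state. Initially $\Delta=0$, since $\cK\subseteq\cU_j$. Input-independent unitaries commute with $w_j$ and $T_j$, so they preserve $\Delta$.

Let $O$ be a query, and put $T_j'=O^\dagger T_jO$. On the $i$th basis state of the query register, $T_j'$ projects onto the frequencies outside $\cU_j-M_i$. In particular, $T_j'$ commutes with $T_j$, so
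\[
  (T_j'-T_j)\Phi=(1-T_j)T_j'\Phi-(1-T_j')T_j\Phi .
\]
On the $i$th basis state, the two terms on the right have spectrum in $\cU_j$ and in $\cU_j-M_i$, respectively. Assumption (b) also holds for translates of $\cU_j$, because multiplying by a character changes neither of its norms. Therefore
\[
  \norm{w_j(T_j'-T_j)\Phi}\le\sqrt\mu\,\bigl(\norm{T_jO\Phi}+\norm{T_j\Phi}\bigr).
\]
Since $O$ commutes with $w_j$, we have $\norm{w_jT_jO\Phi}=\norm{w_jT_j'\Phi}$. The triangle inequality and the first part of the lemma now give $\Delta(O\Phi)\le\Delta(\Phi)+2\sqrt{\ell\mu}$. Summing over the $t$ queries completes the proof.
\end{proof}

\section{Real matrices}\label{sec:real}

We construct the tests in Section~\ref{sec:tests}, show that one planted test is undetectable in Section~\ref{sec:one}, and prove the separation in Section~\ref{sec:sep}. Until the final rescaling, the inputs of interest have norm of order $\sqrt n$.

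Fix $\tau\in(0,1)$ and $0<\beta<(1-\tau)^2$. Choose $\alpha,\eta>0$ with $\alpha+\tau+2\eta\le1$ and $\alpha^2>(1+\eta)\beta$, and set
\[
  t=\lfloor\tau n\rfloor,\qquad m=\lceil\alpha n\rceil,\qquad q=\lceil(1+\eta)n/\alpha\rceil,\qquad N=n^8,\qquad\theta=\eta/25.
\]
For large $n$,
\begin{equation}\label{eq:params}
  m+t\le(1-\eta)n,\qquad(1+\eta)n^2\le mq\le2n^2,\qquad m/q\ge\beta.
\end{equation}
The positive constants $c_1,c_2,\ldots$ below depend only on $\alpha$ and $\eta$. We take a constant $\rho\ge1$ that is sufficiently large in terms of these, put $\delta=e^{-\rho}$, and then take $n$ sufficiently large.

\subsection{The tests}\label{sec:tests}

By the Conway--Thompson theorem \cite[Chapter II, Theorem 9.5]{MH73}, there is an absolute constant $c_0\in(0,1]$ such that every $\R^m$ contains a self-dual lattice whose nonzero vectors have length at least $c_0\sqrt m$. Put $c_1=c_0\sqrt\alpha$, and let $\cL$ be such a lattice scaled by $c_1\theta^2/(3\rho)$. Then $\cL$ has covolume at most $1$, and its dual lattice satisfies
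\begin{equation}\label{eq:dual}
  \norm\zeta\ge3\rho\sqrt n/\theta^2\qquad\text{for all nonzero }\zeta\in\cL^*.
\end{equation}
Distinct points of $\cL$ are at distance at least $c_2\sqrt n/\rho$, which exceeds $4\delta\sqrt n$ for large $\rho$. Let $\cL'$ be the set of points of $\cL$ of length at most $13\sqrt n$. Comparing volumes gives $\abs{\cL'}\le(c_3\rho)^m$.

Test $j$ consists of a unit vector $x_j\in\R^n$, a matrix $C_j\in\R^{m\times n}$ with orthonormal rows, and a vector $b_j\in\R^m$. A matrix $A$ \emph{passes} the test if $\dist(C_jAx_j-b_j,\cL')\le\delta\sqrt n$. It \emph{nearly passes} if this distance is at most $2\delta\sqrt n$.

\begin{lemma}\label{lem:tests}
There are $N$ tests, with $\norm{b_j}\le2\sqrt n$ for all $j$, that have the following properties.
\begin{enumerate}
\item For every subspace $V$ with $\dim V<m+t$, at most $n^2$ indices $j$ have $\dist(x_j,V)\le\theta$.
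\item For every subspace $U$ with $\dim U\le t$, there are at most $n^2$ indices $j$ for which $\row(C_j)$ contains a unit vector within distance $\theta$ of $U$.
\item No matrix in $\R^{n\times n}$ nearly passes $q$ of the tests.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the $x_j$ and $C_j$ uniformly and the $b_j$ from the standard Gaussian distribution, all independently. Each requirement will hold with probability $1-o(1)$. For the bound on $\norm{b_j}$, this follows from \eqref{eq:ds}.

For (a) and (b), let $E$ be a uniformly random subspace of dimension $d$, and let $W$ be a fixed subspace of dimension $d'$, where $d+d'\le(1-\eta)n$. Realize $E$ as the column space of a Gaussian matrix $\Gamma\in\R^{n\times d}$. Projecting its columns onto $W^\perp$ gives an $(n-d')\times d$ Gaussian matrix, and $\sqrt{n-d'}-\sqrt d\ge\eta\sqrt n/2$. By \eqref{eq:ds}, except with probability $2e^{-\eta^2n/32}$, the projected matrix has smallest singular value at least $\eta\sqrt n/4$ and $\norm\Gamma\le3\sqrt n$. In that case every unit vector of $E$ is at distance at least $\eta/12>2\theta$ from $W$.

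The orthogonal projections of rank $d'$ have a $\theta$-net in operator norm of size at most $(1+2/\theta)^{n^2}$. A unit vector within $\theta$ of some $d'$-dimensional subspace is within $2\theta$ of a subspace in the net. Hence the probability that $n^2$ out of $N$ independent copies of $E$ contain unit vectors within $\theta$ of a common $d'$-dimensional subspace is at most
\[
  \bigl((1+2/\theta)\cdot2Ne^{-\eta^2n/32}\bigr)^{n^2}=o(1).
\]
Taking $(d,d')=(1,m+t-1)$ gives (a), and taking $(d,d')=(m,t)$ gives (b).

For (c), fix $q$ indices and a point $z_j\in\cL'$ for each. Suppose some $A$ satisfies $\norm{C_jAx_j-b_j-z_j}\le2\delta\sqrt n$ for all of these indices. Then the vector $(b_j+z_j)_j\in\R^{mq}$ is within $2\delta\sqrt{nq}$ of the subspace $\{(C_jAx_j)_j:A\in\R^{n\times n}\}$. This subspace is independent of the $b_j$, and by \eqref{eq:params} it has codimension at least $\eta n^2$. Projecting onto its orthogonal complement and using \eqref{eq:smallball} bounds the probability by $(c_4\delta)^{\eta n^2}$. A union bound over the indices and the points $z_j$ shows that (c) fails with probability at most
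\[
  N^q\bigl((c_3\rho)^2(c_4e^{-\rho})^{\eta}\bigr)^{n^2},
\]
which is $o(1)$ when $\rho$ is large enough.
\end{proof}

Fix such a list of tests. Let $\chi\colon\R^m\to[0,1]$ be smooth and $2$-Lipschitz, equal to $1$ on the unit ball, and zero outside the ball of radius $2$. Define
\begin{equation}\label{eq:F}
  F_0(A)\coloneqq\frac1q\sum_{j=1}^N\ \sum_{z\in\cL'}\chi\Bigl(\frac{C_jAx_j-b_j-z}{\delta\sqrt n}\Bigr).
\end{equation}

\begin{lemma}\label{lem:F}
The function $F_0$ has Fourier rank at most one, takes values in $[0,1]$ on all of $\R^{n\times n}$, and is $4/(\delta\sqrt n)$-Lipschitz in operator norm. A standard Gaussian matrix $A$ has $F_0(A)=0$ with probability $1-e^{-\Omega(n)}$.
\end{lemma}

\begin{proof}
The inner sum in \eqref{eq:F} is a smooth, compactly supported function of $C_jAx_j$. By Fourier inversion, it is an absolutely convergent integral of characters with frequencies $C_j\transp\zeta x_j\transp$, where $\zeta\in\R^m$. These frequencies have rank at most one.

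The terms of the inner sum have disjoint supports. So that sum lies in $[0,1]$, is $2/(\delta\sqrt n)$-Lipschitz in $A$, and vanishes unless $A$ nearly passes test $j$. By Lemma~\ref{lem:tests}(c), fewer than $q$ indices contribute to $F_0(A)$, and fewer than $2q$ contribute to $F_0(A)-F_0(A')$. This gives the range and the Lipschitz bound.

For Gaussian $A$, the vector $C_jAx_j$ is standard Gaussian. By \eqref{eq:smallball}, $A$ nearly passes test $j$ with probability at most $(c_3\rho\cdot2\delta\sqrt{e/\alpha})^m$, which is at most $2^{-m}$ for large $\rho$. A union bound over $j$ proves the last claim.
\end{proof}

\subsection{Planting one test}\label{sec:one}

Let $h\colon\R^m\to\R$ be the indicator function of $\{z:\dist(z,\cL)\le\delta\sqrt n\}$, scaled to have mean $1$ over a fundamental domain of $\cL$. A ball of radius $\delta\sqrt n$ in $\R^m$ has volume at least $\delta^m$, so $0\le h\le e^{\rho n}$. To plant test $j$, we reweight the input by
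\[
  L_j(A)\coloneqq h(C_jAx_j-b_j).
\]
Tests planted earlier depend only on the restriction of $A$ to a subspace $V$, and we handle them by conditioning on that restriction. Let $J(V)\coloneqq\{j:\dist(x_j,V)>\theta\}$.

\begin{lemma}\label{lem:one}
Let $\dim V<m$, and let $P$ be the orthogonal projection onto $V^\perp$. Let $A=A_0+\Gamma P$, where $A_0$ is any fixed matrix and $\Gamma$ is a standard Gaussian $n\times n$ matrix.
\begin{enumerate}
\item For each $j\in J(V)$, we have $\abs{\E L_j(A)-1}\le5e^{-n}$.
\item If $a(A)$ is the acceptance probability of a $t$-query algorithm and $j$ is uniform in $J(V)$, independently of $A$, then $\abs{\E[a(A)L_j(A)]-\E a(A)}\le11n^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:record} on $\cG=\{B\in\R^{n\times n}:BP=B\}$, with index set $J(V)$ and $w_j(B)=\sqrt{L_j(A_0+B)}$. Up to a known phase, a query to $A_0+B$ has frequency $y(Px)\transp$. We therefore take $\cQ$ to be the set of matrices in $\cG$ of rank at most one. Let
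\[
  \cK\coloneqq\{Z\in\cG:\norm Z\le\rho\sqrt n\}.
\]
Say that a matrix $M\in\cG$ of rank at most $t$ \emph{avoids} $j$ if $x_j$ is at distance greater than $\theta$ from $V+\row(M)$, and every unit vector of $\row(C_j)$ is at distance greater than $\theta$ from $\col(M)$. Define
\[
  \cU_j\coloneqq\{Z+M: Z\in\cK,\ M\text{ avoids }j\}.
\]
This set is semialgebraic, hence Borel. It contains $\cK$, since the zero matrix avoids every $j\in J(V)$. By Lemma~\ref{lem:tests}, each $M$ avoids all but at most $2n^2$ indices, so the first assumption of Lemma~\ref{lem:record} holds with $\ell=2n^2$.

The second assumption holds with $\mu=1$, and in fact with equality:
\begin{equation}\label{eq:isometry}
  \norm{w_j\Phi}=\norm\Phi\qquad\text{whenever $\Phi$ has spectrum in $\cU_j$.}
\end{equation}
To prove this, suppose that two elements $Z+M$ and $Z'+M'$ of $\cU_j$ differ by $C_j\transp\zeta(Px_j)\transp$, where $\zeta\in\cL^*$. Let $Q$ project onto $(V+\row(M))^\perp$, and let $Q'$ project onto $\col(M')^\perp$. Since $MQ=0$, $Q'M'=0$, and $QP=Q$, we have
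\[
  (Q'C_j\transp\zeta)(Qx_j)\transp=Q'(Z-Z')Q .
\]
The left side has norm at least $\theta^2\norm\zeta$, and the right side has norm at most $2\rho\sqrt n$. By \eqref{eq:dual}, this forces $\zeta=0$. So for each nonzero $\zeta\in\cL^*$, the functions $\Phi$ and $e^{2\pi i\zeta\transp C_jBx_j}\Phi$ have disjoint spectra and are orthogonal.

It follows that $\int g(C_j(A_0+B)x_j-b_j)\norm{\Phi(B)}^2\,\mathrm dB=\norm\Phi^2$ for every $\cL$-periodic trigonometric polynomial $g$ with constant term $1$. The Fej\'er means of $h$ are such polynomials. They are uniformly bounded and converge to $h$ at its points of continuity, hence almost everywhere. The map $B\mapsto C_jBx_j$ takes $\cG$ onto $\R^m$, so dominated convergence gives \eqref{eq:isometry}.

Next we choose the initial state. Let $\gamma$ be the standard Gaussian density on $\cG$. The squared modulus of the Fourier transform of $\sqrt\gamma$ is the density of $\Gamma P/(4\pi)$. Let $\phi$ be the projection of $\sqrt\gamma$ onto the frequencies in $\cK$. By \eqref{eq:ds},
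\[
  \norm{\sqrt\gamma-\phi}^2\le\Pr[\norm\Gamma>4\pi\rho\sqrt n]\le e^{-4\rho n}.
\]
Let $\psi$ be the algorithm's final state, $\Pi$ its accepting projection, and $\Psi=\phi\psi$. For fixed $j$, we have $\E[aL_j]=\norm{w_j\sqrt\gamma\,\Pi\psi}^2$ and $\E a=\norm{\sqrt\gamma\,\Pi\psi}^2$. Since $w_j\le e^{\rho n/2}$, replacing $\sqrt\gamma$ by $\phi$ changes each of these two norms by at most $e^{-n}$. Also, \eqref{eq:isometry} gives $\norm{w_j\Pi(1-T_j)\Psi}=\norm{\Pi(1-T_j)\Psi}$. Therefore, for each fixed $j\in J(V)$,
\begin{equation}\label{eq:onej}
  \abs*{\sqrt{\E[aL_j]}-\sqrt{\E a}}\le\norm{w_jT_j\Psi}+\norm{T_j\Psi}+2e^{-n}.
\end{equation}

For the algorithm that accepts without making a query, $a=1$ and $T_j\Psi=0$. This proves (a). In general, $\abs{J(V)}\ge n^8/2$, so Lemma~\ref{lem:record} bounds the root mean square over $j$ of the right side of \eqref{eq:onej} by
\[
  (2t+1)\sqrt{2n^2/\abs{J(V)}}+2e^{-n}\le5n^{-2}.
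\]
By the triangle inequality, the same bound applies to $\abs{\sqrt{\E[aL_j]}-\sqrt{\E a}}$ when the expectation includes a uniform choice of $j$. Since $\E a\le1$, part (b) follows.
\end{proof}

\subsection{The separation}\label{sec:sep}

\begin{theorem}\label{thm:real}
Fix $\tau\in(0,1)$ and $0<\beta<(1-\tau)^2$. There is a constant $C$ such that, for all sufficiently large $n$, some function $F\colon\R^{n\times n}\to[0,1]$ has the following properties.
\begin{enumerate}
\item $F$ has Fourier rank one and is $C$-Lipschitz in operator norm.
\item Given the promise that $\norm A\le1$ and that either $F(A)=0$ or $F(A)\ge\beta$, every quantum algorithm that decides between these cases with at most $\tau n$ matrix-vector queries has worst-case error at least $1/2-O(1/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $F(A)=F_0(10\sqrt n\,A)$. Lemma~\ref{lem:F} gives (a) with $C=40/\delta$; the rank is not zero because (b) implies that $F$ is not constant. Rescaling the input only rescales the query vectors, so it suffices to prove (b) for $F_0$ on matrices of norm at most $10\sqrt n$.

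Let $A$ be a standard Gaussian matrix. Independently of $A$, choose $j_1,\dots,j_m$ in turn, with $j_i$ uniform in $J(V_{i-1})$, where $V_{i-1}$ is the span of $x_{j_1},\dots,x_{j_{i-1}}$. These indices are distinct. Put $W_0=1$ and $W_i=L_{j_1}\cdots L_{j_i}$.

Condition on $j_1,\dots,j_{i-1}$ and on the restriction of $A$ to $V_{i-1}$. This fixes $W_{i-1}(A)$ and leaves $A$ distributed as in Lemma~\ref{lem:one}. The same is true if we add a fixed matrix $H$ to $A$. By induction, part (a) of that lemma gives
\begin{equation}\label{eq:mass}
  \E W_i(A+H)\le(1+5e^{-n})^i\le2\qquad\text{for all $H$ and all $i\le m$.}
\end{equation}
For the acceptance probability $a$ of a $t$-query algorithm, part (b) then gives $\abs{\E[aW_i]-\E[aW_{i-1}]}\le22n^{-2}$. Summing over $i$,
\begin{equation}\label{eq:hybrid}
  \abs{\E[aW_m]-\E a}\le22/n .
\end{equation}
In particular, taking $a=1$ shows that $\E W_m\ge1-22/n$.

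We now check that the planted inputs have bounded norm. For unit vectors $x,y$ and $s\in\R$, a Gaussian change of measure and \eqref{eq:mass} give
\[
  \E\bigl[W_m(A)e^{s\,y\transp Ax}\bigr]=e^{s^2/2}\,\E W_m(A+syx\transp)\le2e^{s^2/2}.
\]
With $s=5\sqrt n$, this implies $\E[W_m\ind_{y\transp Ax>5\sqrt n}]\le2e^{-25n/2}$. The unit sphere has a $\frac14$-net of size at most $9^n$, and $\norm A$ is at most twice the maximum of $y\transp Ax$ over pairs from the net. Hence
\[
  \E\bigl[W_m\ind_{\norm A>10\sqrt n}\bigr]\le2\cdot81^ne^{-25n/2}\le2e^{-8n}.
\]

Suppose $W_m(A)>0$ and $\norm A\le10\sqrt n$. For each planted index $j$, the vector $C_jAx_j-b_j$ has length at most $12\sqrt n$ and is within $\delta\sqrt n$ of a point of $\cL$, which must belong to $\cL'$. So $A$ passes $m$ tests, and $F_0(A)\ge m/q\ge\beta$. An algorithm with worst-case error $\epsilon$, accepting when $F_0\ge\beta$, therefore has $\E[aW_m]\ge1-\epsilon-O(1/n)$.

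On the other hand, by Lemma~\ref{lem:F} and \eqref{eq:ds}, a Gaussian matrix has $F_0(A)=0$ and $\norm A\le10\sqrt n$ with probability $1-e^{-\Omega(n)}$. So $\E a\le\epsilon+e^{-\Omega(n)}$. Comparing with \eqref{eq:hybrid} gives $\epsilon\ge1/2-O(1/n)$.
\end{proof}

\begin{corollary}\label{cor:real}
Fix $\epsilon\in(0,1)$. For all sufficiently large $n$, there are promise problems on real $n\times n$ matrices of norm at most $1$ with
\begin{enumerate}
\item approximate Fourier rank $1$ and quantum query complexity greater than $0.29n$;
\item approximate Fourier rank at most $3/\epsilon$ and quantum query complexity greater than $(1-\epsilon)n$.
\end{enumerate}
In each case, yes and no instances are separated in operator norm by a positive constant independent of $n$.
\end{corollary}

\begin{proof}
We use the promise problem of Theorem~\ref{thm:real}, whose gap is at least $\beta/C$. For (a), take $\tau=0.29$ and $\beta=1/2<0.71^2$. The function $(1+2F)/3$ is the required approximation.

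For (b), take $\tau=1-\epsilon$, $\beta=\epsilon^2/2$, and $r=\lceil3/\epsilon\rceil$. The formula
\[
  g(\sin^2\vartheta)=1-\frac{\sin^2(r\vartheta)}{r^2\sin^2\vartheta}
\]
defines a polynomial $g$ of degree $r-1\le3/\epsilon$. It maps $[0,1]$ into $[0,1]$, vanishes at $0$, and is at least $1-1/(r^2\beta)\ge7/9$ on $[\beta,1]$. So $g(F)$ is the required approximation.
\end{proof}

Because of the gap, both problems can be solved with $n$ queries by estimating each column of $A$ to high precision \cite[Lemma 6.7]{Chi26}.

\section{A total function}\label{sec:total}

Let $n\ge4$, and let $p\ge n^2$ be prime. Let $X$ be the set of integer vectors $x$ with $x_1=1$ and $0\le x_i\le\sqrt{p/n}$ for $2\le i\le n$, regarded as a subset of $\F_p^n$. Then
\begin{equation}\label{eq:sizeX}
  p^{(n-1)/4}\le\abs X\le p^{(n-1)/2}.
\end{equation}
Let $\mathbf e$ be the first standard basis vector. For every $A\in\F_p^{n\times n}$, define
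\[
  D(A)\coloneqq
  \begin{cases}
    1&\text{if $(I+A-A\transp)x$ is a multiple of $\mathbf e$ for some $x\in X$,}\\
    0&\text{otherwise.}
  \end{cases}
\]
When $I+A-A\transp$ is invertible, this asks whether the first column of its inverse can be rescaled to lie in $X$.

\subsection{Fourier rank}

Write $S=A-A\transp$ and $u\wedge v=uv\transp-vu\transp$. Since $x\transp Sx=0$ and $x_1=1$, the equation $(I+S)x=\lambda\mathbf e$ forces $\lambda=x\transp x$. So $x\in X$ is a solution exactly when
\[
  Sx=c_x,\qquad\text{where }c_x\coloneqq(x\transp x)\mathbf e-x.
\]

\begin{lemma}\label{lem:ranktwo}
The function $D$ has Fourier rank at most two.
\end{lemma}

\begin{proof}
If $x,x'\in X$ are both solutions, then skew-symmetry gives
\[
  0=(x')\transp Sx+x\transp Sx'=(x')\transp c_x+x\transp c_{x'}=\sum_i(x_i-x_i')^2\pmod p.
\]
As an integer, the last sum is less than $p$, so $x=x'$. Thus every matrix has at most one solution, and
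\[
  D(A)=\sum_{x\in X}\ind_{Sx=c_x}=p^{-n}\sum_{x\in X}\sum_{\zeta\in\F_p^n}\omega^{-\zeta\transp c_x}\,e_{\zeta\wedge x}(A).
\]
Each frequency $\zeta\wedge x$ has rank at most two.
\end{proof}

\subsection{Lower bound}

We restrict to inputs $A=S/2$, where $S$ lies in the space $\cG$ of skew-symmetric matrices. The pairing is nondegenerate on $\cG$ because $p$ is odd. A query on $(x,y)$ has frequency proportional to $y\wedge x$, which has rank at most two.

For $x\in X$, the map $S\mapsto Sx$ takes $\cG$ onto $x^\perp=\{v:v\transp x=0\}$, since $(v\wedge\mathbf e)x=v$ for $v\in x^\perp$. As $c_x\in x^\perp$, the set $\cG_x\coloneqq\{S\in\cG:Sx=c_x\}$ is an affine subspace of density $p^{-(n-1)}$. Two characters are proportional on $\cG_x$ if their frequencies differ by some $\zeta\wedge x$, and they are orthogonal on $\cG_x$ otherwise.

We first show that a planted solution is hard to find.

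\begin{lemma}\label{lem:search}
Choose $x$ uniformly from $X$ and then $S$ uniformly from $\cG_x$. An algorithm making $k$ queries outputs $x$ with probability at most $(2k+1)^2p^{4k}/\abs X$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:record} with $\phi=1$, $\cK=\{0\}$, $\cQ$ the matrices in $\cG$ of rank at most two, and $w_x=p^{(n-1)/2}\ind_{\cG_x}$. Let $\cU_x$ be the set of $M\in\cG$ of rank at most $2k$ with $x\notin\col(M)$. The column space of a matrix of rank at most $2k$ has at most $p^{2k}$ elements, so we may take $\ell=p^{2k}$.

Suppose that $M$ and $M'=M+\zeta\wedge x$ both lie in $\cU_x$. Since $M'$ is skew-symmetric and $x\notin\col(M')$, there is a vector $z$ with $M'z=0$ and $x\transp z=1$. Then $0=Mz+\zeta-(\zeta\transp z)x$, so $\zeta\wedge x=-(Mz)\wedge x$. Given $M$, there are thus at most $p^{2k}$ choices for $M'$. Group the frequencies in $\cU_x$ into classes whose characters are proportional on $\cG_x$. Different classes are orthogonal on $\cG_x$, so Cauchy--Schwarz within each class shows that we may take $\mu=p^{2k}$.

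Let $\Pi_x$ project onto the output $x$. The success probability is $\abs X^{-1}\sum_x\norm{w_x\Pi_x\Psi}^2$. Splitting $\Psi=T_x\Psi+(1-T_x)\Psi$ gives
\[
  \norm{w_x\Pi_x\Psi}\le\norm{w_xT_x\Psi}+\sqrt\mu\,\norm{\Pi_x\Psi}.
\]
Since $\sum_x\norm{\Pi_x\Psi}^2\le1$, Lemma~\ref{lem:record} yields $(\sum_x\norm{w_x\Pi_x\Psi}^2)^{1/2}\le2k\sqrt{\ell\mu}+\sqrt\mu\le(2k+1)p^{2k}$.
\end{proof}

\begin{theorem}\label{thm:total}
For every $n\ge4$ and every prime $p\ge n^2$, the total function $D\colon\F_p^{n\times n}\to\{0,1\}$ has Fourier rank at most two, and its quantum matrix-vector query complexity lies between $n/32-1$ and $n$.
\end{theorem}

\begin{proof}
The rank bound is Lemma~\ref{lem:ranktwo}, and $n$ queries read the matrix. Suppose an algorithm computes $D$ with $t\le n$ queries. Let $U_S$ be its unitary on input $S/2$, let $\ket0$ be its initial state, $\Pi$ its accepting projection, and $a(S)$ its acceptance probability. Write $a_x$ for the mean of $a$ over $\cG_x$ and $\bar a$ for its mean over $\cG$. Then $a_x\ge2/3$. By \eqref{eq:sizeX}, a uniform $S$ has a solution with probability $\abs Xp^{-(n-1)}\le1/64$, so $\bar a\le1/3+1/64$. Hence $a_x-\bar a\ge1/4$ for every $x\in X$.

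Consider the following search algorithm. Choose $u\in\F_p^n$ uniformly, and prepare a uniform superposition over $v\in\F_p^n$ next to a workspace in state $\ket0$. Controlled on $v$, apply
\[
  U_{S+u\wedge v}^\dagger(2\Pi-1)U_{S+u\wedge v}
\]
to the workspace. Then Fourier transform the register holding $v$, measure it, and output the result. A query to the shifted matrix is a query to the original one followed by a known phase, so this takes $2t$ queries. For $x\ne0$, the final amplitude of $\ket x\ket0$ is
\[
  \E_v\bigl[(2a(S+u\wedge v)-1)\,\omega^{v\transp x}\bigr]=2\E_v\bigl[a(S+u\wedge v)\,\omega^{v\transp x}\bigr].
\]

Fix $x\in X$, let $S$ be uniform in $\cG_x$, and condition on the two numbers $u\transp x$ and $v\transp x$. If both vanish, then $S+u\wedge v$ is uniform in $\cG_x$. Otherwise $(u\wedge v)x=(v\transp x)u-(u\transp x)v$ is uniform in $x^\perp$, so $S+u\wedge v$ is uniform in $\cG$. Since $\E_v\omega^{v\transp x}=0$, the amplitude has mean $2(a_x-\bar a)/p^2$ over $S$ and $u$. By Jensen's inequality, the search algorithm outputs $x$ with probability at least $1/(4p^4)$.

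Lemma~\ref{lem:search} with $k=2t$ and \eqref{eq:sizeX} now give
\[
  p^{(n-1)/4}\le4(4t+1)^2p^{8t+4}\le p^{8t+7},
\]
where we used $4(4t+1)^2\le100n^2\le p^3$. Therefore $t\ge(n-29)/32$.
\end{proof}

The unit vector $(D(A),1-D(A))$ encodes the answer exactly, and its entries have Fourier rank at most two. So bounding the rank of the amplitudes of a normalized final state, instead of the rank of the acceptance probability, also gives only a constant lower bound for $D$.

\end{document}
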